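# The regularity threshold for graphical model selection by diffusion Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kwon, Kang, Chae and Wang (2026) estimate a conditional independence graph by thresholding the averaged absolute Hessian of a noised log-density. They prove consistency when the log-density is $\beta$-Hölder with $\beta>2$. We determine how far this assumption can be relaxed, for bounded log-densities on a cube of fixed dimension. Given a consistent score estimator, finite Fisher information is enough. This is sharp on the Hölder and Sobolev scales: there is a log-density that is $\beta$-Hölder for all $\beta<1$ and lies in $W^{1,q}$ for all $q<2$, for which no noise level and no threshold give the correct graph. With less smoothness, any connected graph can imitate any other graph. For every connected graph of diameter at most $k$, a Markov field on it with Hölder exponent of order $1/(k\log k)$ approximates any prescribed pattern of averaged Hessians, up to a common scale, at all noise levels simultaneously. This exponent is optimal up to a factor $O(\log k)$.

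**Keywords:** Diffusion models, Fisher information, Model selection consistency, Riesz products, Undirected graphical models

## 1 Introduction

Suppose that we observe $n$ independent copies of a random vector $X_0$ with density $p_0$ on $[-1,1]^D$. Its conditional independence graph $G_0$ joins $i$ and $j$ unless $X_{0,i}$ and $X_{0,j}$ are independent given the other coordinates. When $\log p_0$ is twice continuously differentiable, the missing edges correspond to the entries of its Hessian that vanish identically. Several nonparametric methods rest on this fact (Spantini et al., 2018; Baptista et al., 2024).

Kwon et al. (2026) replace $p_0$ by the density $p_t$ of a diffusion started from it. The Hessian of $\log p_t$ is determined by a posterior covariance, which a trained diffusion model can estimate by simulation. They average the absolute value of each entry and apply a threshold. They prove that this recovers $G_0$ if $\log p_0$ is $\beta$-Hölder with $\beta>2$.

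Neither the graph nor the statistic involves a derivative of $p_0$. One might therefore suspect that smoothness is only a convenience of the proof. Indeed, one of their successful experiments uses an unbounded density. We show that one derivative suffices, and that the method can fail completely without it. All our theorems assume that $D$ is fixed and $\log p_0$ is bounded.

1. Finite Fisher information suffices for consistency, under the same type of condition on the score estimator (Theorem 3.1). In particular, $\beta>2$ can be replaced by $\beta\ge1$.
2. For a $\beta$-Hölder log-density and small noise level $\sigma$, the Hessian entry of a pair at graph distance $k$ is $O(\sigma^{(\beta\wedge2)k-2})$. For each $\beta\neq1$, a single density attains this order (Theorem 3.2).
3. Just below finite Fisher information, a non-edge can outscore an edge at every noise level (Theorem 4.1).
4. On a connected graph of diameter at most $k$, with $\beta$ of order $1/(k\log k)$, the relative scores of all pairs can be prescribed to any accuracy, uniformly in the noise level (Theorem 4.2). The clustering rule of Kwon et al., which pools many noise levels, can then be made to return any graph that is neither empty nor complete (Corollary 4.3).

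The negative results hold with the exact score. Their mechanism is that noise of size $\sigma$ erases oscillations of frequency well above $1/\sigma$, and an erased oscillation acts as a latent variable. One real coordinate can carry infinitely many oscillations, so some remain latent however small the noise is.

Section 2 defines the estimator. Sections 3 and 4 state the positive and negative results, and Section 5 discusses their scope. Earlier work, an example and all proofs are in the Appendix.

### Notations and definitions

We write $[D]=\{1,\dots,D\}$ and $a\wedge b=\min(a,b)$. The Hölder space on the cube is $\mathcal H^\beta$. As in Kwon et al., $\mathcal H^1$ consists of the Lipschitz functions and $\mathcal H^2$ of the functions with Lipschitz gradient. The Sobolev space on the open cube is $W^{1,q}$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ never depend on the noise level or the evaluation point, unless stated otherwise.

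## 2 Preliminaries

### 2.1 Undirected graphical models

We assume the following throughout.

**(B)** $p_0\propto e^u$ on $[-1,1]^D$, where $u$ is bounded and measurable.

Write $G_0=([D],E_0)$, and let $d(i,j)$ be its graph distance. For $i\ne j$, we have $(i,j)\notin E_0$ exactly when $u=a(x_{-j})+b(x_{-i})$ almost everywhere for some functions $a,b$. Equivalently, $\partial_i\partial_ju=0$ in the sense of distributions on the open cube.

If $u\in\mathcal H^\beta$, then $u=\sum_Cu_C(x_C)$, with the sum over the cliques of $G_0$ and each $u_C\in\mathcal H^\beta$. This holds because the Hammersley–Clifford formula expresses $u_C$ as a signed sum of restrictions of $u$ (Lauritzen, 1996).

### 2.2 The diffusion-based estimator

Let $(X_t)$ be the Ornstein–Uhlenbeck process started at $X_0$. Thus $X_t\mid X_0\sim\mathcal N(\mu_tX_0,\sigma_t^2I)$, with $\mu_t=e^{-t}$ and $\sigma_t^2=1-\mu_t^2$. For $i\ne j$, Tweedie's formula gives
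$$H_{ij}(x,t):=\partial_i\partial_j\log p_t(x)=\sigma_t^{-4}\mu_t^2\operatorname{Cov}[X_{0,i},X_{0,j}\mid X_t=x].\tag{2.1}$$
The population statistic is
$$M_{ij}(t)=\mathbb E|H_{ij}(U_t,t)|.$$
Our results cover both of the following designs.

- **(U1)** $U_t$ is uniform on $[-\mu_t\gamma,\mu_t\gamma]^D$, where $\gamma\in(0,1)$. Kwon et al. use this design in their theory.
- **(U2)** $U_t$ has density $p_t$. This is the population version of the design in their experiments.

Let $\widehat f$ estimate the score $f_0(x,t)=\nabla\log p_t(x)$. Run the reverse diffusion with $\widehat f$ from $x$ at time $t$ down to time $\underline T$, and put the covariance of its endpoint into (2.1). Averaging the absolute value over $U_t$ gives $\widehat M_{ij}(t)$. The estimator $\widehat G_{t,\tau}$ joins $i$ and $j$ when $\widehat M_{ij}(t)>\tau$. Like Kwon et al., we ignore discretization and Monte Carlo errors. Their conditions on the score take the following form for a fixed $t$.

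**(E)** As $n\to\infty$, $\underline T\to0$, and for some $\epsilon_n\to0$,
$$\mathbb E\Big(\int_{\underline T}^t\!\int\|\widehat f-f_0\|_2^2(x,v)\,p_v(x)\,dx\,dv\Big)^{1/2}\le\epsilon_n,\qquad \|\widehat f(\cdot,v)\|_\infty\le\sigma_v^{-1}\sqrt{\log(1/\epsilon_n)}\quad(\underline T\le v\le t).$$

**Lemma 2.1.** *Under (B) and (E), $\widehat M_{ij}(t)\to M_{ij}(t)$ in probability.*

This lemma is essentially contained in the proof of their Theorem 4.3. It reduces our question to one about $M_{ij}$.

## 3 Selection consistency

### 3.1 Edge identification under finite Fisher information

Under (B), the Fisher information $\int\|\nabla p_0\|_2^2/p_0$ over the open cube is finite exactly when $u\in W^{1,2}$.

**Theorem 3.1.** *Assume (B). Under (U1), let $\gamma$ be close enough to $1$, depending on $p_0$.*

*(a) If $(i,j)\in E_0$, then $\liminf_{t\to0}M_{ij}(t)>0$.*

*(b) If $u\in W^{1,2}$ and $(i,j)\notin E_0$, then $\lim_{t\to0}M_{ij}(t)=0$.*

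*Consequently, if $u\in W^{1,2}$, then for every small enough $\tau>0$ there is $t_0>0$ such that $\mathbb P(\widehat G_{t,\tau}\ne G_0)\to0$ for each fixed $t\le t_0$ at which (E) holds.*

Here $p_0$ need not be continuous, and the Hessian of $\log p_0$ need not exist as a function.

### 3.2 Decay with graph distance

**Theorem 3.2.** *Let $\beta>0$.*

*(a) If $u\in\mathcal H^\beta$, then for all $i\neq j$, $x\in\mathbb R^D$ and $t\le\frac12\log2$,*
$$|H_{ij}(x,t)|\lesssim\sigma_t^{(\beta\wedge2)d(i,j)-2}.$$
*The constant depends only on $\beta$, $D$ and the Hölder norm of $u$.*

*(b) Let $\beta\ne1$, and let $i\neq j$ be at finite distance $k$ in a graph $G$. There is $u\in\mathcal H^\beta$ with $G_0=G$ and $M_{ij}(t)\asymp\sigma_t^{(\beta\wedge2)k-2}$ as $t\to0$.*

For $\beta>2$ and interior $x$, Theorem 4.1 of Kwon et al. bounds the posterior covariance by $\sigma_t^{(2d(i,j)+2)\wedge(\beta+2)\wedge5}$. Part (a) removes both caps on the exponent and the restriction on $x$. Part (b) shows that the exponent cannot be raised further. It also shows that for $\beta<1$, the scores of non-edges at any distance below $2/\beta$ can diverge.

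## 4 Selection inconsistency

### 4.1 Failure just below finite Fisher information

**Theorem 4.1.** *Let $G$ have at least three edges, and let $i,j$ be at distance two in $G$. There is a density with $G_0=G$ and*
$$u\in\bigcap_{0<\beta<1}\mathcal H^\beta\ \cap\bigcap_{1\le q<2}W^{1,q}$$
*such that $M_{ij}(t)\to\infty$ as $t\to0$ and, for some edge $(v,w)$,*
$$M_{ij}(t)>2M_{vw}(t)\qquad\text{for every }t>0.$$

By Lemma 2.1, at any fixed $t$ satisfying (E), the probability that some threshold recovers $G_0$ tends to zero. Hence for $D\ge4$ the method can be tuned to be consistent at every member of $\mathcal H^\beta$ if and only if $\beta\ge1$. For bounded members of $W^{1,q}$, the corresponding condition is $q\ge2$.

### 4.2 Imitation of an arbitrary graph

One might still hope that the ranking of the pairs is mostly right, or that pooling noise levels repairs it. The next theorem rules out both hopes for rougher densities.

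**Theorem 4.2.** *Let $k\ge2$, $\varepsilon>0$ and*
$$\beta=\frac1{7k\lceil\log_2k\rceil}.$$
*For each design there is a positive function $\lambda$, depending only on $D,k,\gamma,\varepsilon$, with the following property. Let $G$ be any connected graph on $[D]$ of diameter at most $k$, and let $A$ be any symmetric matrix with entries in $[0,1]$. Then there is $u\in\mathcal H^\beta$ with $G_0=G$ such that, under both designs,*
$$\Big|\frac{M_{ij}(t)}{\lambda(t)}-A_{ij}\Big|\le\varepsilon\qquad\text{for all }i\ne j\text{ and all }t>0.\tag{4.1}$$
*If (4.1) is required only for $t\ge t_{\min}>0$, then $u$ can be taken real-analytic.*

Since $\lambda$ does not depend on $G$, a path and a complete graph can produce the same curves $t\mapsto M_{ij}(t)$ to any relative accuracy.

The theorem fails for $\beta>2/k$ if $G$ has a pair at distance $k$. To see this, let $A$ be the indicator of that pair, let $\varepsilon<1/2$, and use (U2). Then (4.1) makes this pair outscore every edge, which contradicts Theorems 3.1(a) and 3.2(a).

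In Section 5 of Kwon et al., the scores are standardized across pairs at each of several times. The resulting vectors are split by 2-means clustering, and the cluster with the larger centroid becomes the edge set. We take the clustering to be an exact minimizer.

**Corollary 4.3.** *Let $G$ and $\beta$ be as in Theorem 4.2, and let $G'$ be a graph on $[D]$ that is neither empty nor complete. There is $u\in\mathcal H^\beta$ with $G_0=G$ such that, for every finite set of times at which (E) holds, the clustering rule returns $G'$ with probability tending to one.*

## 5 Conclusion

On the Hölder and Sobolev scales, the diffusion-based selector needs exactly one square-integrable derivative. Our negative results concern the statistic $\mathbb E|H_{ij}|$, and they do not say that the graph cannot be learned in another way. Formula (B.7) below shows that signed averages of $H_{ij}$ against fixed test functions identify $G_0$ as $t\to0$, for every bounded $u$. The failure comes from taking the absolute value before averaging.

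We do not know whether the logarithm in Theorem 4.2 is necessary. Also, Theorem 3.1 is a statement about each fixed density, and it gives no rate that is uniform over a Sobolev ball.

## References

Baptista, R., Morrison, R., Zahm, O. and Marzouk, Y. (2024). Learning non-Gaussian graphical models via Hessian scores and triangular transport. *J. Mach. Learn. Res.* 25.

Chandrasekaran, V., Parrilo, P. A. and Willsky, A. S. (2012). Latent variable graphical model selection via convex optimization. *Ann. Statist.* 40.

Fan, X., Feng, R., Leng, C. and Wu, W. (2026). Weighted score matching on bounded domains: nonparametric density estimation and interaction graph recovery. arXiv:2610.39335.

Ginibre, J. (1970). General formulation of Griffiths' inequalities. *Comm. Math. Phys.* 16.

Gottwald, G. A., Liu, S., Marzouk, Y., Reich, S. and Tong, X. T. (2025). Localized diffusion models. arXiv preprint.

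Iyer, A. V., Ratliff, H. D. and Vijayan, G. (1988). Optimal node ranking of trees. *Inform. Process. Lett.* 28.

Külske, C. and Redig, F. (2006). Loss without recovery of Gibbsianness during diffusion of continuous spins. *Probab. Theory Related Fields* 135.

Kwon, H. K., Kang, M., Chae, M. and Wang, W. (2026). Nonparametric undirected graphical model selection using diffusion models. arXiv:2606.08468.

Lauritzen, S. L. (1996). *Graphical Models.* Oxford University Press.

Louis, T. A. (1982). Finding the observed information matrix when using the EM algorithm. *J. Roy. Statist. Soc. B* 44.

Menz, G. (2014). A Brascamp–Lieb type covariance estimate. *Electron. J. Probab.* 19.

Spantini, A., Bigoni, D. and Marzouk, Y. (2018). Inference via low-dimensional couplings. *J. Mach. Learn. Res.* 19.

Stein, C. (1986). *Approximate Computation of Expectations.* Institute of Mathematical Statistics.

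Zygmund, A. (1959). *Trigonometric Series.* Cambridge University Press.

# Appendix

## A Related work and illustrative example

### A.1 Related work

The closest work is Kwon et al. (2026). We know of no earlier guarantee for their estimator with $\beta\le2$, and of no earlier counterexample. Gottwald et al. (2025) proved $|H_{ij}|\lesssim\sigma_t^{2d(i,j)-2}$ for twice differentiable log-concave densities. Related covariance estimates appear in Menz (2014). The exponent in Theorem 3.2(a) for $\beta\ge2$ is therefore the expected one, and our main contribution there is the range $\beta<2$ together with sharpness.

Fan et al. (2026) construct a false edge for a penalized score-matching selector. Their example is caused by the penalty, whereas ours involve no estimation at all. It is well known that latent variables create edges (Chandrasekaran et al., 2012) and that diffusion can destroy locality (Külske and Redig, 2006).

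Several of our tools are classical. Identity (B.8) is a version of the formula of Louis (1982), adapted to the cube with Stein kernels (Stein, 1986). Lemma B.1 is a high-temperature expansion with duplicated variables, a device familiar from Ginibre (1970). The constructions use Weierstrass functions and Riesz products (Zygmund, 1959), and the standard vertex ranking of a path (Iyer et al., 1988).

### A.2 Illustrative example

Kwon et al. successfully test their method on the Butterfly distribution, whose graph consists of disjoint edges. For such a graph, $H_{ij}$ vanishes identically on non-edges, whatever the regularity. Adding a second wing changes the picture.

Let $X_0=(N_1,N_2N_1,N_3N_1)$, where the $N_l$ are independent standard normal variables. This law is outside (B), and $(2,3)$ is a non-edge. Put $s=\sigma_t/\mu_t$, and let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. The density of $X_t/\mu_t$ at $sy$ is $s^{-2}g_s(y)$, where
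$$g_s(y)=\int\phi_1(sa)\,\phi_1(y_1-a)\,\phi_{\sqrt{1+a^2}}(y_2)\,\phi_{\sqrt{1+a^2}}(y_3)\,da.$$
Under (U2), $\mu_t^2M_{23}(t)=s^{-1}\int|\partial_2\partial_3\log g_s|\,g_s$. Moreover, $\partial_2\partial_3\log g_0=y_2y_3\operatorname{Var}[(1+a^2)^{-1}]$, where $a$ has density proportional to the integrand. Fatou's lemma gives $M_{23}(t)\gtrsim t^{-1/2}$ as $t\to0$.

## B Proofs

### B.1 Proof outlines and common notation

The posterior of $X_0$ is a product measure tilted by $e^u$. For Theorem 3.1 we integrate by parts once in each of two coordinates. The other theorems use an expansion of the posterior covariance over families of cliques that connect $i$ to $j$.

For Theorem 4.2, we send an interaction between $i$ and $j$ along a path, using fast oscillations at the interior vertices. The Hessian responds to the product of the two frequencies in an interaction. We arrange that neighbouring frequencies are very unequal. By the time the noise is small enough to reveal the faster one, a finer imitation already dominates.

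Put $s=\sigma_t/\mu_t$, $r=s\wedge1$ and $Y=U_t/\mu_t$. For $y\in\mathbb R^D$, let $\pi=\bigotimes_v\pi_v$, where $\pi_v$ is $\mathcal N(y_v,s^2)$ conditioned on $[-1,1]$. The law of $X_0$ given $X_t=\mu_ty$ is $Q\propto e^u\pi$. Let $\bar y$ be the point of the cube nearest to $y$. For $X$ in the cube, set
$$Z=(X-\bar y)/r,\qquad\langle Z\rangle=1+\|Z\|_2^2,\qquad c_{ij}=c_{ij}[u](y,s)=\operatorname{Cov}_Q[Z_i,Z_j].$$
By (2.1),
$$H_{ij}(\mu_ty,t)=\mu_t^{-2}s^{-4}r^2\,c_{ij}.\tag{B.1}$$
We write $\mathbb E|c_{ij}|$ for the average over $y=Y$. We use four elementary facts.

First, all moments of $Z$ under $\pi$ are bounded uniformly in $y$ and $s$. For $s\ge1$ we have $|Z_v|\le2$. For $s\le1$, the density of $|Z_v|$ is $e^{-z^2/2}$ times a nonincreasing function.

Second, if $|y_v|\le1+s$, the density of $Z_v$ is uniformly bounded, so
$$\operatorname{Var}_\pi Z_v\gtrsim1.\tag{B.2}$$

Third, for $s\le1$ the density $\tilde p_s$ of $X_t/\mu_t$ is bounded above and below on the cube. Thus
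$$M_{ij}(t)\text{ under (U1)}\ \lesssim\ M_{ij}(t)\text{ under (U2)}\qquad(s\le1).\tag{B.3}$$

Fourth, if $u$ and $u'$ are bounded by a fixed constant, then
$$|c_{ij}[u]-c_{ij}[u']|\lesssim\max_{P\in\{1,Z_i,Z_j,Z_iZ_j\}}\big|\mathbb E_\pi[P(e^u-e^{u'})]\big|\lesssim\mathbb E_\pi[\langle Z\rangle|u-u'|].\tag{B.4}$$

### B.2 Two lemmas

For $f=f(x_v,x_w)$, let $f^\circ=f-\mathbb E_\pi[f\mid X_v]-\mathbb E_\pi[f\mid X_w]+\mathbb E_\pi f$. Adding functions of one variable to $f$ does not change $f^\circ$. Paths are simple and are identified with their edge sets.

**Lemma B.1.** *Fix $y$ and $s$, and let $\mathcal C$ be a family of subsets of $[D]$. Suppose that, up to an additive constant,*
$$u=\sum_vu_v(x_v)+\sum_{C\in\mathcal C}f_C(x_C),\qquad|u_v|\le\delta\langle Z\rangle,\qquad|f_C|\le\kappa_C\langle Z\rangle,$$
*where $|u_v|,|f_C|,\delta,\kappa_C\le K$. Put $\kappa=\max_C\kappa_C$ and $\kappa(\mathcal S)=\prod_{C\in\mathcal S}\kappa_C$. The following hold with constants depending only on $K$ and $D$.*

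*(a) $|c_{ij}|\lesssim\max\kappa(\mathcal S)$, where the maximum is over subfamilies $\mathcal S\subseteq\mathcal C$ that connect $i$ to $j$.*

*(b) If $\mathcal C$ consists of pairs and $\mathcal P\subseteq\mathcal C$ is a path from $i$ to $j$, then*
$$|c_{ij}-J_{\mathcal P}|\lesssim(\delta+\kappa)\kappa(\mathcal P)+\max_{\mathcal P'\ne\mathcal P}\kappa(\mathcal P'),\qquad J_{\mathcal P}=\mathbb E_\pi\Big[Z_iZ_j\prod_{e\in\mathcal P}f_e^\circ\Big].$$
*Here $\mathcal P'$ runs over the paths in $\mathcal C$ from $i$ to $j$. Empty maxima are zero.*

*Proof.* Let $\tilde\pi\propto e^{\sum u_v}\pi$. This is a product measure, and its density relative to $\pi$ is bounded and equals $1+O(\delta\langle Z\rangle)$. The normalizer $\mathcal Z=\mathbb E_{\tilde\pi}e^{\sum f_C}$ is bounded below and equals $1+O(\kappa)$. Let $X,X'$ be independent with law $\tilde\pi$, and put $m_C=e^{f_C(X)+f_C(X')}-1$. Then
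$$c_{ij}=\frac1{2\mathcal Z^2}\sum_{\mathcal S\subseteq\mathcal C}\mathbb E\Big[(Z_i-Z_i')(Z_j-Z_j')\prod_{C\in\mathcal S}m_C\Big].\tag{B.5}$$
Suppose that $\mathcal S$ does not connect $i$ to $j$. Exchange $X_v$ and $X_v'$ for all $v$ in the $\mathcal S$-component of $i$. This preserves the measure and changes the sign of the integrand, so the term vanishes. Since $|m_C|\lesssim\kappa_C(\langle Z\rangle+\langle Z'\rangle)$, every other term is $O(\kappa(\mathcal S))$. This proves (a).

For (b), replace each $f_e$ by $f_e^\circ$ and move the difference into the $u_v$. This multiplies the bounds by constants and replaces $\delta$ by $O(\delta+\kappa)$. A connecting family other than $\mathcal P$ either strictly contains $\mathcal P$ or contains another path, so its term is within the stated error.

In the term of $\mathcal P$, replace $\mathcal Z$ by $1$, $\tilde\pi$ by $\pi$, and $m_e$ by $f_e^\circ(X)+f_e^\circ(X')$. This costs $O((\delta+\kappa)\kappa(\mathcal P))$. Now expand the product. Each $f_e^\circ$ is centred in each argument, so only the two terms whose factors all come from the same copy survive. Each equals $J_{\mathcal P}$. ∎

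**Lemma B.2.** *Let $\nu_n=2^n\pi/\gamma$ and $V(z)=\sum_{n\ge0}a_n\cos(\nu_nz)$, where $a_n\ge0$ and $\sum a_n\le K$. Let $\mathcal P$ be the path $v_0,\dots,v_k$, and suppose that its potentials are $V(x_{v_{l-1}}-x_{v_l})$, up to functions of one variable. Under (U1), for $s\le1$, every $n$ and every vertex $v$,*
$$\mathbb E\big[|J_{\mathcal P}|\,\big|\,Y_v\big]\ge(a_n/2)^k\,\nu_n^2s^2e^{-\nu_n^2s^2}\big(1-e^{-\nu_n^2s^2}\big)^{k-1}-O(e^{-c/s^2}),\tag{B.6}$$
*where $c>0$ and the constants depend only on $K,D,\gamma$.*

*Proof.* Since $\|y\|_\infty\le\gamma<1$, treating $Z$ as standard normal changes $J_{\mathcal P}$ by $O(e^{-c/s^2})$. It then becomes an absolutely convergent Fourier series in the differences $y_{v_{l-1}}-y_{v_l}$, with period $2\gamma$. Given $Y_v$, these differences are independent and uniform modulo $2\gamma$. So the mean absolute value of the series is at least the modulus of any of its coefficients.

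Take the coefficient with all $k$ frequencies equal to $\nu=\nu_n$. Each edge contributes $a_n/2$. Each interior vertex contributes $\mathbb E|e^{\mathrm i\nu sZ_1}-e^{-\nu^2s^2/2}|^2=1-e^{-\nu^2s^2}$. The two endpoints together contribute $|\mathbb E[Z_1e^{\mathrm i\nu sZ_1}]|^2=\nu^2s^2e^{-\nu^2s^2}$. ∎

### B.3 Proof of Lemma 2.1

Constants in this proof may depend on $t$. Let $\Delta(x)$ be the total variation distance between the endpoints of the true and estimated reverse diffusions started from $x$. Girsanov's theorem and Pinsker's inequality give, conditionally on the data,
$$\Delta(x)^2\le\int_{\underline T}^t\mathbb E\big[\|\widehat f-f_0\|_2^2(X_v,v)\mid X_t=x\big]\,dv.$$
The density of $U_t$ is at most a constant multiple of $p_t$. Hence $\mathbb E\Delta(U_t)\lesssim\epsilon_n$.

Both endpoints have fourth moments $O(\|x\|_2^4+\log^2(1/\epsilon_n))$. For the estimated endpoint, this follows from the bound on $\widehat f$ and from $\int_0^t\sigma_v^{-1}dv<\infty$. By Cauchy–Schwarz, the two covariances differ by $O(\{\|x\|_2^2+\log(1/\epsilon_n)\}\Delta(x)^{1/2})$. The expectation of this at $x=U_t$ tends to zero.

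Finally, given $(X_0,X_t)$, the vector $X_{\underline T}$ is Gaussian with independent coordinates. Its mean is a multiple of $X_t$ plus $\rho X_0$, where $\rho=\mu_{\underline T}\sigma_{t-\underline T}^2/\sigma_t^2\to1$. Its off-diagonal covariances given $X_t$ are therefore $\rho^2$ times those of $X_0$. ∎

### B.4 Proof of Theorem 3.1

(a) As $s\to0$, $\log\tilde p_s\to\log p_0$ boundedly and almost everywhere on the cube. Thus, for smooth $\varphi$ with compact support in the open cube,
$$\int\varphi(y)\,\mu_t^2H_{ij}(\mu_ty,t)\,dy=\int\log\tilde p_s\;\partial_i\partial_j\varphi\ \longrightarrow\ \int u\,\partial_i\partial_j\varphi.\tag{B.7}$$
For each edge, the limit is nonzero for some $\varphi$. Once $[-\gamma,\gamma]^D$ contains the supports of these functions, (a) follows under (U1). Then (B.3) gives it under (U2).

(b) Let $m_v$ be the mean of $\pi_v$, and define
$$\theta_v(x)=\frac1{s^2\pi_v(x)}\int_x^1(z-m_v)\pi_v(z)\,dz.$$
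This function is nonnegative and vanishes at $\pm1$. For absolutely continuous $\varphi$, integration by parts gives
$$\mathbb E_\pi[(X_v-m_v)\varphi(X_v)]=s^2\,\mathbb E_\pi[\theta_v(X_v)\varphi'(X_v)].$$
The derivative of $(1-\theta_v)\pi_v$ is $s^{-2}(y_v-m_v)\pi_v$, which has constant sign. So $(1-\theta_v)\pi_v$ lies between its endpoint values, and
$$0\le1-\theta_v(x)\le1\wedge\frac{\pi_v(1)+\pi_v(-1)}{\pi_v(x)}.$$

For a non-edge, write $u=a(x_{-j})+b(x_{-i})$, taking $a$ to be the average of $u$ over $x_j$. Then $a$ and $b$ are bounded and lie in $W^{1,2}$. For almost every value of the remaining coordinates, $e^a$ and $e^b$ are absolutely continuous in $x_i$ and $x_j$ respectively. Put $\rho_v=\theta_v(X_v)\,\partial_vu(X)$. Integrating by parts in $x_i$ and $x_j$ separately gives
$$\mathbb E_Q[X_v-m_v]=s^2\mathbb E_Q\rho_v\quad(v=i,j),\qquad\mathbb E_Q[(X_i-m_i)(X_j-m_j)]=s^4\mathbb E_Q[\rho_i\rho_j].$$
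Therefore
$$\mu_t^2H_{ij}(\mu_ty,t)=\operatorname{Cov}_Q[\rho_i,\rho_j].\tag{B.8}$$

Under (U2), realize $Y=X_0+sN$ with $N$ standard normal, and take $X=X_0$. By Cauchy–Schwarz, for any bounded continuous $g_i,g_j$ on $\mathbb R^D$,
$$\mu_t^2M_{ij}(t)\le\prod_{v\in\{i,j\}}\big(\mathbb E\operatorname{Var}[\rho_v\mid Y]\big)^{1/2}\le\prod_{v\in\{i,j\}}\big(\mathbb E|\rho_v-g_v(Y)|^2\big)^{1/2}.$$
As $s\to0$, we have $\pi_v(\pm1)/\pi_v(X_{0,v})=\exp\{N_v^2/2-(\pm1-Y_v)^2/(2s^2)\}\to0$ almost surely. Hence $\theta_v(X_{0,v})\to1$. By dominated convergence, each factor tends to $\|\partial_vu-g_v\|_{L^2(p_0)}$, which can be made arbitrarily small. This proves (b) under (U2), and (B.3) gives it under (U1).

For the last assertion, take $\tau$ below all the lower limits in (a) and apply Lemma 2.1. ∎

### B.5 Proof of Theorem 3.2

Write $\bar\beta=\beta\wedge2$. In the stated range of $t$, we have $r=s\asymp\sigma_t$ and $\mu_t\asymp1$.

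(a) From each clique potential, subtract its Taylor polynomial at $\bar y$, of degree zero if $\beta\le1$ and of degree one otherwise. The subtracted terms are sums of functions of one variable. So Lemma B.1 applies with $\delta\lesssim r$ and $\kappa_C\lesssim r^{\bar\beta}$. A family of cliques connecting $i$ to $j$ has at least $d(i,j)$ members. Hence $|c_{ij}|\lesssim r^{\bar\beta d(i,j)}$, and (B.1) gives the claim.

(b) In Lemma B.2, take $a_n=\nu_n^{-\beta}$ if $\beta<2$. The Weierstrass function $V$ then lies in $\mathcal H^\beta$, since $\beta\neq1$. If $\beta\ge2$, take $V(z)=\cos(\nu_0z)$. Put the potential $V(x_v-x_w)$ on each edge of a shortest path $\mathcal P$ from $i$ to $j$, and put $\epsilon x_vx_w$ on every other edge of $G$, where $0<\epsilon\le1$. Then $G_0=G$.

Every other path from $i$ to $j$ has at least $k$ edges, and one of them has $\kappa_e\lesssim\epsilon r^2$. Lemma B.1(b) therefore gives
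$$|c_{ij}-J_{\mathcal P}|\lesssim(r^{\beta\wedge1}+\epsilon)\,r^{\bar\beta k}.$$
Apply (B.6), with $1\le\nu_ns<2$ if $\beta<2$ and with $n=0$ otherwise. In both cases $\mathbb E|J_{\mathcal P}|\gtrsim r^{\bar\beta k}$ under (U1), for small $s$. Choosing $\epsilon$ small gives the lower bound under (U1), and (B.3) gives it under (U2). The upper bound is (a). ∎

### B.6 Proof of Theorem 4.1

Relabel so that $i=1$, $j=3$ and $2$ is a common neighbour. Call the edges other than $(1,2)$ and $(2,3)$ *weak*. There is at least one weak edge.

Let $\nu_n=2^n\pi/\gamma$, $a_n=e^{\sqrt n}/\nu_n$ and $\ell_n=ne^{-2\sqrt n}$. For large $n_0$, there are disjoint intervals $[z_n-2\ell_n,z_n+2\ell_n]$, $n\ge n_0$, inside $(\gamma/2,\gamma)$. Let $\chi$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For $\eta,\epsilon\in(0,1]$, define
$$\Phi(x,z)=\sum_{n\ge n_0}a_n\,\chi\Big(\frac{z-z_n}{\ell_n}\Big)\cos(\nu_n(x-z)),$$
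$$u=\sum_{v\in\{1,3\}}\{\eta x_vx_2+\Phi(x_v,x_2)\}+\epsilon\sum_{(v,w)\text{ weak}}x_vx_w.$$
On $\{x_2<0\}$, every edge of $G$ has a nonzero constant mixed derivative. So $G_0=G$.

The $n$th term of $\Phi$ has size $O(a_n)$, has gradient $O(e^{\sqrt n})$, and is supported on a set of measure $O(\ell_n)$. Its $\mathcal H^\beta$ norm is $O(e^{\sqrt n}2^{-n(1-\beta)})$ for $\beta<1$, and its $W^{1,q}$ norm is $O(n^{1/q}e^{(1-2/q)\sqrt n})$. These are summable for $\beta<1$ and $q<2$. So $u$ has the stated regularity.

We choose $\eta$, $n_0$ and $\epsilon$ in this order.

*Step 1: a lower bound for all $s$ when $\epsilon=0$.* The event $\{\|Y\|_\infty\le1+s,\ Y_2\le0\}$ has probability bounded below under both designs. Consider $y$ in this event. If $\Phi$ is omitted, Lemma B.1(b) applies with $\delta\lesssim\eta r$ and $\kappa_e\lesssim\eta r^2$, and gives
$$c_{13}=\eta^2r^4\Big\{\prod_{v=1}^3\operatorname{Var}_\pi Z_v+O(\eta)\Big\}.$$
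By (B.2), we can fix $\eta$ so small that $c_{13}\gtrsim r^4$.

The function $\Phi(X_v,X_2)$ vanishes unless $|Z_2|\ge\gamma/(2r)$. By (B.4) and Markov's inequality, restoring it changes $c_{13}$ by $O(\|\Phi\|_\infty r^4)$. We can therefore fix $n_0$ so large that $\mathbb E|c_{13}|\gtrsim r^4$ for all $s$.

*Step 2: small $s$, uniformly in $\epsilon\le1$.* Since $\Phi\in\mathcal H^{0.9}$, Lemma B.1 applies with $\delta\lesssim r$, with $\kappa_{12},\kappa_{23}\lesssim r^{0.9}$, and with $\kappa_e\lesssim\epsilon r^2$ on weak edges. Let $\mathcal P$ be the path $1,2,3$. Every other path from $1$ to $3$ has at least two edges, and one of them is weak. Hence $c_{13}=J_{\mathcal P}+O(r^{2.7})$. The terms involving $\eta$ contribute $O(r^{2.9})$ to $J_{\mathcal P}$.

Choose $n$ with $1\le\nu_ns<2$, and work under (U1). Suppose that $|y_2-z_n|\le\ell_n/2$. Then $\Phi(X_v,X_2)=a_n\cos(\nu_n(X_v-X_2))$ outside an event of $\pi$-probability at most $2e^{-\ell_n^2/(8s^2)}$. This probability is smaller than every power of $s$. We may thus apply (B.6) to this single cosine, conditionally on $Y_2$. Since $\ell_na_n^2\asymp nr^2$, there is $s_0\in(0,1)$, independent of $\epsilon$, such that
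$$\mathbb E|c_{13}|\gtrsim r^2\log(1/r)\qquad(s\le s_0).$$
By (B.3), this also holds under (U2). By (B.1), $M_{13}(t)\to\infty$.

*Step 3: comparison.* By (B.4), the weak edges change $c_{13}$ by $O(\epsilon)$. Use Step 1 for $s\ge s_0$ and Step 2 for $s\le s_0$. This gives a constant $c_0>0$ such that, for all small $\epsilon$, we have $\mathbb E|c_{13}|\ge c_0r^2$ for every $s$.

A weak edge $(v,w)$ is not contained in $\{1,2,3\}$. So every family connecting $v$ to $w$ contains a weak edge. Lemma B.1(a) gives $|c_{vw}|\lesssim\epsilon r^2$ for all $y$ and $s$. Taking $\epsilon$ small and using (B.1) completes the proof. ∎

### B.7 Proof of Theorem 4.2

Put $h=\lceil\log_2k\rceil$, $\alpha=1/(3h)$ and $L=3D$. Let $b>0$ be small, and let $\Lambda$ be a power of $L^{D^2}$ with $\Lambda^{-1/(12h)}\le b^2$. Unless indicated otherwise, constants depend only on $D,k,\gamma$.

*Step 1: construction.* In this proof, let
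$$\nu_n=L^{D^2hn}\quad(n\ge0),\qquad\psi_0(x)=x,\qquad\psi_n(x)=\cos(\nu_nx)\quad(n\ge1).$$
We assign to $\psi_0$ the frequency $\nu_0=1$.

Number the pairs $\{i,j\}$ by $\iota=1,\dots,\binom D2$. For each pair, fix a shortest path $i=v_0,\dots,v_d=j$ in $G$, so that $d\le k\le2^h$. Give its endpoints rank $0$. Rank the interior vertices by bisection: a middle vertex gets rank $1$, middle vertices of the two halves get rank $2$, and so on. All ranks are at most $h$. Between any two vertices of the same positive rank lies a vertex of smaller rank.

For each pair and each $n\ge0$, attach a *carrier* $\varphi_l$ to each vertex $v_l$. The endpoints carry $\psi_n$. An interior vertex of rank $g$ carries $\cos(\omega x)$, where
$$\omega=L^\iota\,\nu_n\,(\Lambda\nu_n^{1/h})^g.\tag{B.9}$$
The corresponding *chain* is
$$\prod_{l=1}^d\big\{1+2a\,\varphi_{l-1}(x_{v_{l-1}})\,\varphi_l(x_{v_l})\big\},\qquad a=(A_{ij}\,b\,\nu_n^{-\alpha})^{1/d}\le(b\nu_n^{-\alpha})^{1/k}.$$
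Let $R$ be the product of all chains.

The amplitudes $a$ sum to $O(b^{1/k})$. So for small $b$, each is at most $1/4$, and $\|\log R\|_\infty\lesssim b^{1/k}$. The frequencies in (B.9) are $O(\Lambda^h\nu_n^2)$. The logarithm of a factor therefore has $\mathcal H^\beta$ norm $O(\Lambda^{h\beta}\nu_n^{2\beta-\alpha/k})$. Since $2\beta<\alpha/k$, we get $\log R\in\mathcal H^\beta$.

Set
$$u=\log R+\sum_{(v,w)\text{ an edge of }G}\epsilon_{vw}x_vx_w,$$
choosing $\epsilon_{vw}\in\{0,b^2\}$ so that $\partial_v\partial_wu$ does not vanish identically on $(-\gamma,\gamma)^D$. Every factor of $R$ lives on an edge of $G$, so $G_0=G$. The added terms differ from their value at $\bar y$ by $O(b^2r\langle Z\rangle)$. By (B.4),
$$c_{ij}[u]=c_{ij}[\log R]+O(b^2r).\tag{B.10}$$

Let $\mathbb E_*$ denote averaging over the law that $Y$ would have if $p_0$ were uniform. Under this law, the coordinates of $Y$ are independent and identically distributed. Under either design, the actual law of $Y$ has density $1+O(b^{1/k})$ relative to it.

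*Step 2: averaging out the fast carriers.* Fix $s$, and put
$$T=r^{-1}(\Lambda/r)^{1/(12h)}.$$
Call an interior carrier *hidden* if its frequency exceeds $T$. Give each hidden carrier an independent uniform phase, and let $\bar R$ be the expectation of the resulting product. We claim that
$$\mathbb E_*\big|c_{ij}[\log R]-c_{ij}[\log\bar R]\big|\lesssim b^2r.\tag{B.11}$$

Consider the cosine frequencies attached to one coordinate. They are powers of $L$. The endpoint frequencies have exponents divisible by $D^2$, and each occurs in at most $D-1$ factors. The exponent in (B.9) is congruent to $\iota$ modulo $D^2$. It thus determines the pair, hence the rank of the coordinate, and hence $n$. So each interior frequency belongs to one carrier, which occurs in two factors. Since $L=3D$, a finite combination of distinct powers of $L$ with nonzero integer coefficients in $[-D,D]$ has modulus at least half the largest power involved.

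Expand $R$, writing each cosine as a sum of two exponentials. The terms are multiples of $\prod_vx_v^{m_v}e^{\mathrm i\xi_vx_v}$ with $m_v\le D$, and the moduli of the coefficients have bounded sum. Averaging over the phases deletes exactly those terms in which some hidden carrier appears with a nonzero net multiple of its frequency. By the preceding paragraph, each deleted term has $|\xi_v|\ge T/2$ for some $v$.

Fix such a coordinate. Let $F(x)=\{(x-\bar y_v)/r\}^ex^m\pi_v(x)$, where $e\in\{0,1\}$ and $m\le D$. For $l\le12h$,
$$|F^{(l)}(x)|\lesssim r^{-l}\,\Gamma(x,y_v),\qquad\Gamma(x,y_v)=(1+|x-y_v|/s)^{12h+1}\pi_v(x).$$
Integrating by parts $12h$ times and using $rT\ge1$, we get
$$\sup_{|\xi|\ge T/2}\Big|\int_{-1}^1F(x)e^{\mathrm i\xi x}dx\Big|\lesssim\frac{\Gamma(1,y_v)+\Gamma(-1,y_v)}T+(rT)^{-12h}\int_{-1}^1\Gamma(x,y_v)\,dx.$$
We have $\sup_x\mathbb E_*\Gamma(x,Y_v)\lesssim1$. Under (U2), Bayes' rule shows that this expectation equals $\frac12\mathbb E(1+|N|)^{12h+1}$, with $N$ standard normal. Under (U1), it follows from $\pi_v(x)\lesssim r^{-1}e^{-(x-y_v)^2/(2s^2)}$.

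The right side of the last display therefore has mean $O(T^{-1}+r/\Lambda)=O(b^2r)$. The other coordinates contribute bounded factors, because $\pi$ is a product measure. Summing over the deleted terms and applying the first inequality in (B.4) proves (B.11).

*Step 3: the structure of $\bar R$.* Each hidden carrier belongs to a single chain. For a uniform phase $\vartheta$,
$$\mathbb E\big[(1+2a\varphi\cos\vartheta)(1+2a'\varphi'\cos\vartheta)\big]=1+2aa'\varphi\varphi'.$$
So averaging deletes the hidden vertices from each chain and multiplies the amplitudes across each gap. Call the remaining factors *links*. Within a chain, frequency increases with rank, so there are two cases.

If every interior carrier is hidden, or there is none, the chain becomes the single *direct* link
$$1+2A_{ij}\,b\,\nu_n^{-\alpha}\,\psi_n(x_i)\psi_n(x_j).$$

Otherwise, the remaining vertices are those of rank at most some $g\ge1$. Consecutive remaining vertices then have different ranks. Call the resulting links *unbalanced*. The frequencies $\omega'<\omega$ of such a link satisfy $\omega\le T$ and $\omega/\omega'\ge\Lambda\nu_n^{1/h}$. Since $\omega\lesssim\Lambda^h\nu_n^2$, this gives
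$$\omega\omega'\lesssim\Lambda^{-1/2}\,\omega^{2-1/(2h)}.$$
Each power of $L$ occurs as $\omega$ for a bounded number of links. Hence
$$\sum_{\text{unbalanced}}r^2\omega\omega'\lesssim\Lambda^{-1/2}r^2\,T^{2-1/(2h)}\le\Lambda^{-1/3}r^\alpha\le b^2r^\alpha.\tag{B.12}$$
For the direct links we use the geometric sum
$$\sum_{n\ge0}\nu_n^{-\alpha}(1\wedge r\nu_n)^2\lesssim r^\alpha.\tag{B.13}$$

*Step 4: the covariance under $\bar R$.* For a carrier $\varphi$ of frequency $\omega$ at vertex $v$, write $\Delta\varphi=\varphi(x_v)-\varphi(\bar y_v)$. Then $|\Delta\varphi|\lesssim(1\wedge r\omega)(1+|Z_v|)$.

On $[-1,1]^2$, the mixed derivative of $\log(1+2azz')$ is $2a(1+2azz')^{-2}=2a(1+O(a))$. The mixed difference between $x$ and $\bar y$ of the logarithm of a link is therefore $2a(1+O(a))\Delta\varphi\,\Delta\varphi'$. The rest of that logarithm is a sum of functions of one variable, each of size $O(a)$.

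Let $f_{ij}$ be the sum of these mixed differences over all links joining $i$ and $j$. By (B.12) and (B.13),
$$f_{ij}=2A_{ij}b\sum_{n\ge0}\nu_n^{-\alpha}\,\Delta\psi_n(x_i)\,\Delta\psi_n(x_j)+O(b^2r^\alpha\langle Z\rangle).$$
This sum includes the values of $n$ whose chain did not become a direct link. Their total is within the error term, because each such chain has an unbalanced link with $\omega\omega'\ge\nu_n^2$.

Apply Lemma B.1(b) to $\log\bar R$. Take $\mathcal C$ to be all pairs and $\mathcal P$ to be the single pair $\{i,j\}$, with $\delta\lesssim b^{1/k}$ and $\kappa\lesssim br^\alpha$. Uniformly in $y$ and $s$, this yields
$$c_{ij}[\log\bar R]=A_{ij}\,b\,\Psi_s(y_i,y_j)+O(b^{1+1/k}r^\alpha),\tag{B.14}$$
where
$$\Psi_s(y_i,y_j)=2\sum_{n\ge0}\nu_n^{-\alpha}e_n(y_i)e_n(y_j),\qquad e_n(y_v)=\operatorname{Cov}_\pi[Z_v,\psi_n(X_v)].$$
The kernel $\Psi_s$ is the same for all pairs. It does not depend on $G$, $A$, $b$ or $\Lambda$.

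*Step 5: the main term is large at every noise level.* Integrate $\Psi_s$ against $\operatorname{sgn}e_n(Y_i)\operatorname{sgn}e_n(Y_j)$. Every term of the series contributes a square, so for each $n$,
$$\mathbb E_*|\Psi_s|\ge2\nu_n^{-\alpha}(\mathbb E_*|e_n|)^2.$$
For small $s$, let $n$ be the least index with $s\nu_n\ge1$. Then $s\nu_n\le\nu_1$. Uniformly in $|y_v|\le\gamma$,
$$e_n(y_v)=-s\nu_n\,e^{-s^2\nu_n^2/2}\sin(\nu_ny_v)+o(1)\qquad(s\to0).$$
Thus $\mathbb E_*|e_n|\gtrsim1$, and $\mathbb E_*|\Psi_s|\gtrsim r^\alpha$ for $s\le s_0=s_0(D,k,\gamma)$.

For $s\ge s_0$, take $n=0$. Here $e_0=r\operatorname{Var}_\pi Z_v$, and (B.2) gives $\mathbb E_*|e_0|\gtrsim r\gtrsim1$. Hence
$$\mathbb E_*|\Psi_s|\gtrsim r^\alpha\qquad\text{for all }s>0.\tag{B.15}$$

Define $\lambda(t)=\mu_t^{-2}s^{-4}r^2\,b\,\mathbb E_*|\Psi_s|$. Combining (B.1), (B.10), (B.11), (B.14) and (B.15), we obtain
$$M_{ij}(t)/\lambda(t)=A_{ij}+O(b^{1/k}),$$
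uniformly in $t$, $G$ and $A$. Choose $b$ so that the error is at most $\varepsilon/2$. This proves (4.1).

For the last assertion, keep only the chains with $n\le n_1$, and choose the $\epsilon_{vw}$ again. The resulting $u$ is real-analytic. The truncated $\log R$ converges uniformly as $n_1\to\infty$, and $r$ is bounded below for $t\ge t_{\min}$. By (B.4) and (B.15), a large $n_1$ adds at most $\varepsilon/2$ to the error. ∎

### B.8 Proof of Corollary 4.3

Apply Theorem 4.2 with $A$ the adjacency matrix of $G'$, and let $t_1,\dots,t_m$ be the chosen times. By Lemma 2.1, with probability tending to one, every $\widehat M_{ij}(t_l)/\lambda(t_l)$ is within $2\varepsilon$ of $A_{ij}$.

Standardization removes the factor $\lambda(t_l)$. Since $A$ is not constant off the diagonal, each standardized score is within $O(\varepsilon)$ of one of two values. These values are separated by a constant depending only on $D$, and the edges of $G'$ have the larger one.

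The partition into edges and non-edges of $G'$ therefore has 2-means cost $O(m\varepsilon^2)$. Any other partition puts an edge and a non-edge in the same cluster, so its cost is $\gtrsim m$. If $\varepsilon$ is small enough in terms of $D$, the rule returns $G'$. ∎
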